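\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathrm{P}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf Medians over Leaves: Minimax Density Estimation with Arbitrarily Many Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for robust density estimation are usually stated in terms of the number of outliers, and they give no consistency when the outliers form a fixed fraction of the data. We show that what matters is the number of \emph{cells} of a tree partition that the outliers occupy. Suppose that $n$ inliers are drawn from an $\alpha$-H\"older density in dimension $d$, and that an adversary adds any number of points, occupying at most $K_k$ of the $2^k$ cells of depth $k$. For every $\alpha>0$ and every sequence $(K_k)$, we determine the minimax rate in the $L_\infty$-norm up to constants. One estimator attains all these rates without knowing $(K_k)$ or $n$. If the outliers lie on an unknown set with the covering numbers of dimension $s$, the rate has three regimes: the outliers cost nothing for $s\le \alpha d/(2\alpha+d)$, and a second transition occurs at $s=d/2$. We prove that the same exponents hold for i.i.d.\ data from Huber's model. Up to a logarithmic factor, this is the minimax rate for estimating the absolutely continuous part of a distribution with an $s$-dimensional singular part. We also obtain the minimax rate under the outlier proportion exponent of Wen, Betken and Huang.

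\medskip
\noindent{\bf Keywords:} density estimation; robust statistics; minimax rates; median of means; singular contamination
\end{abstract}

\section{Introduction}

Density estimates used for clustering or anomaly detection often have to be learned from contaminated data. Robust versions of the kernel estimator were constructed by \cite{kim2012} through M-estimation, by \cite{vandermeulen2014} through scaling and projection, and by \cite{humbert2022} through the median-of-means principle.

The minimax theory has been developed mainly in the model of \cite{huber1964}, where a fraction $\varepsilon$ of the data comes from an arbitrary distribution. For an $\alpha$-H\"older density on the line, \cite{liu2019} show that contamination adds $\varepsilon^{\alpha/(\alpha+1)}$ to the pointwise rate. \cite{uppal2020} and \cite{zhang2023} treat higher dimensions and other losses. The first two of these papers also obtain better rates when the contamination has a smooth or bounded density. At the opposite extreme, \cite{saha2025} show that a purely discrete contamination can be removed, even for fixed $\varepsilon$, by discarding ties.

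\cite{wen2025} bring the geometry of the outliers into the analysis. They observe that a partition-based estimate at $x$ is affected only by \emph{local outliers}, those sharing a cell with $x$. They remove these by a median over random subsamples, and they bound their number through an \emph{outlier proportion exponent} $\beta$. Their rates come without lower bounds and require $\varepsilon\to0$. The rates are worst for outliers on a finite set, although in the experiments of that paper the method is run on such outliers at proportions up to one half. This raises the question of how the attainable accuracy really depends on the way the outliers are spread over the cells.

We answer this question for every constraint on the numbers of occupied cells. The estimator comes from a change of blocks. A random split of the sample scatters a clump of outliers over many blocks. If the blocks are the \emph{leaves} of the tree, the clump spoils one block, however large it is. We call the resulting method \emph{medians over leaves} (\emph{MoL}). Our contributions are the following.

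\textit{(i)} If the outliers occupy at most $K_k$ cells of depth $k$, the minimax rate in the $L_\infty$-norm is
\[
\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}}
+\min_{0\le k\le \log_2 n}\bigg\{\Big(\frac{K_k}{2^k}\Big)^{\frac{\alpha}{d}}\vee\Big(\frac{K_k}{\sqrt{n2^k}}\Big)^{\frac{\alpha}{\alpha+d}}\bigg\},
\]
truncated at $1$. The number of outliers is unrestricted, and MoL attains the rate for all $(K_k)$ at once. For the lower bound, the adversary places the outliers at the unused services of a queue.

\textit{(ii)} For outliers on an unknown $s$-dimensional set, the rate has phase transitions at $s=\alpha d/(2\alpha+d)$ and $s=d/2$. A second lower bound, built from random Cantor sets, shows that the exponents are the same when the outliers are i.i.d.

\textit{(iii)} Under the outlier proportion exponent, the price of contamination is $\varepsilon^{\alpha/(\alpha+d(1-\beta))}$, and the same estimator attains it. This improves both exponents of \cite{wen2025} to their optimal values.

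Several of our tools are borrowed. Medians within spatial bins are used in robust regression by \cite{brown2008} and \cite{du2018}, and \cite{zhao2023} use smoothness to repair regions where such local estimates break down. Estimation by inverting a rank test is due to \cite{hodges1963}. One-sided contamination of a location model is studied by \cite{carpentier2021}. Our queue is the collapsing construction of \cite{angel2006} and \cite{ferrari2007}, in the continuous form described by \cite{gabrielli2008}. Its output law is a version of the theorem of \cite{burke1956}, which we prove by the reversal argument of \cite{reich1957}. The second lower bound combines moment matching \citep{lepski1999,wu2019} with moment estimates of the kind used for multiplicative cascades \citep{kahane1976}.

\subsection{Notations}

Let $\cX:=[0,1)^d$ and let $\mu$ be the Lebesgue measure. Samples are unordered multisets, and $D(A)$ is the number of points of $D$ in $A$. For a function $g$ we put $g(A):=\int_A g\,d\mu$. The norm $\|g\|_{C^\alpha}$ is the sum of the sup-norms of all derivatives of order at most $\lceil\alpha\rceil-1$ and of the $(\alpha-\lceil\alpha\rceil+1)$-H\"older seminorms of those of order $\lceil\alpha\rceil-1$. We fix $\alpha>0$ and $L>1$, and set
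\[
\Sigma:=\{f \text{ a density on }\cX:\ \|f\|_{C^\alpha}\le L\},\qquad r_n:=(\log n/n)^{\alpha/(2\alpha+d)}.
\]
The constants in $\lesssim$, $\gtrsim$, $\asymp$ and the meaning of ``$n$ large'' depend only on $\alpha,L,d$, and on the parameters $s,c_K,\varepsilon_0,\beta,c_U$ where these occur.

\section{Methodology}\label{sec:method}

We work in the framework of \cite{lecue2020}, which is also that of \cite{wen2025}. The observed multiset $D=I\cup O$ has size $N$. The inliers $I$ are $n$ i.i.d.\ points with density $f\in\Sigma$. The outliers $O$ form a finite multiset in $\cX$ that may depend on $I$ in any way. The estimator receives $D$, $\alpha$, $L$ and a confidence level $\delta\in(0,1/20]$. It does not receive $n$.

\subsection{Leaves as Blocks}

Let $\cA_0:=\{\cX\}$, and obtain $\cA_{k+1}$ by halving every member of $\cA_k$ along coordinate $(k \bmod d)+1$. The $2^k$ half-open boxes in $\cA_k$ are the \emph{cells of depth $k$}. Their sides are within a factor $2$ of $2^{-k/d}$.

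To compare a cell count $a$ with a proposed mean $\theta\ge0$, let $Y_\theta$ be Poisson with mean $\theta$ and put
\[
\psi(a,\theta):=\tfrac12\,\E\sign(a-Y_\theta)\in[-\tfrac12,\tfrac12].
\]
This smoothed sign is nondecreasing in $a$ and nonincreasing in $\theta$. It has mean zero when $a$ is Poisson with mean $\theta$. Unlike the sign of $a-\theta$, it remains informative when cells hold about one point each. For $C\in\cA_j$, $k\ge j$ and a function $g\ge0$, define
\begin{align*}
\Psi_{C,k}(D,g)&:=2^{j-k}\sum_{A\in\cA_k,\,A\subset C}\psi\big(D(A),g(A)\big),\\
\tau_{j,k}&:=\sqrt{2^{j-k}\big(k+2+\log(1/\delta)\big)}.
\end{align*}
The constant $g$ solving $\Psi_{C,k}(D,g)=0$ is a smoothed median of the values $D(A)/\mu(A)$ over the leaves $A$ below $C$.

\begin{definition}[\textbf{Rejection}]
A function $g\ge0$ is \emph{rejected on} $C\in\cA_j$ if $\Psi_{C,k}(D,g)<-\tau_{j,k}$ for some $k$ with $j\le k\le\log_2N$.
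\end{definition}

Rejection means that $C$ holds too few points for the intensity $g$. If $g$ is rejected on $C$, so is every function that is at least $g$ on $C$. Outliers can only increase $\Psi_{C,k}$, and they do so by at most $2^{j-k}$ for each leaf that they occupy.

\subsection{The Estimator}

We look for an intensity that is never rejected, but is rejected near every point once it is raised slightly. Put $t_j:=2^{-j\alpha/d}$.

\begin{definition}[\textbf{Tight Candidate}]
A \emph{candidate} is a function $g=\nu\varphi$ with $\nu>0$ and $\varphi\in\Sigma$. It is \emph{$j$-tight} if it is rejected on no cell, and every $C\in\cA_j$ contains a cell, possibly $C$ itself, on which $g+\nu t_j$ is rejected.
\end{definition}

A $j$-tight candidate is also $j'$-tight for $0\le j'\le j$.

\begin{algorithm}[h]
\caption{Medians over Leaves (MoL)}
\begin{algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
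\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE Data $D$; smoothness parameters $\alpha,L$; level $\delta$.
\STATE Count the points in all cells of depth at most $\log_2N$.
\STATE Find the largest $j$ for which a $j$-tight candidate $\nu\varphi$ exists.
\ENSURE $\hat f:=\varphi$, or $\hat f:=1$ if there is no such $j$.
\end{algorithmic}
\end{algorithm}

The vector of counts takes countably many values, so any rule for selecting the candidate from the counts is measurable.

For $\alpha\le1$ the search over $\Sigma$ can be avoided. Let $U(C)$ be the supremum of the constants not rejected on $C$, and put
\[
g_\nu(x):=\min_{C}\Big\{U(C)+\nu L\sup_{y\in C}\|x-y\|^\alpha\Big\},
\]
where $C$ runs over the cells of depth at most $\log_2 N$. Let $\hat\nu$ be the largest integer $\nu\in[1,N]$ with $g_\nu(\cX)\ge\nu$, or $\hat\nu:=1$ if there is none. The explicit estimator $\tilde f:=(g_{\hat\nu}/\hat\nu)\wedge L$ obeys all the upper bounds stated below for $\hat f$.

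\section{Theoretical Results}\label{sec:results}

Let $\cO$ be a class of finite multisets. The \emph{minimax risk} $\cR_n(\cO)$ is the infimum of all $r$ for which some estimator has $L_\infty$-error at most $r$ with probability at least $9/10$, for every $f\in\Sigma$ and every joint law of $(I,O)$ as above with $O\in\cO$ almost surely. In this definition the estimator may know $n$ and $\cO$.

\begin{definition}[\textbf{Occupancy Profile}]
A \emph{profile} is a nondecreasing sequence $K=(K_k)_{k\ge0}$ with $K_0\ge1$. The class $\cO(K)$ consists of all finite multisets that meet at most $K_k$ cells of depth $k$, for every $k$. We put
\[
\rho_n(K):=1\wedge\min_{0\le k\le\log_2n}\bigg\{\Big(\frac{K_k}{2^k}\Big)^{\frac{\alpha}{d}}\vee\Big(\frac{K_k}{\sqrt{n2^k}}\Big)^{\frac{\alpha}{\alpha+d}}\bigg\}.
\]
\end{definition}

Monotonicity is no restriction, since the number of occupied cells grows with $k$. Up to a factor depending on $d$, this number is the covering number of $O$ by Euclidean balls of radius $2^{-k/d}$. The rates below therefore do not depend on our choice of tree.

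\begin{example}[Few Locations]\label{ex:few}
Any number of outliers placed at no more than $m\le n$ locations has the profile $K_k\equiv m$. Here $\rho_n(K)\asymp(m/n)^{\alpha/(\alpha+d)}$. This covers $m$ arbitrary outliers, and also the finite-state Markov chains considered by \cite{wen2025}.
\end{example}

\begin{example}[Dimension $s$]\label{ex:dim}
Let $0\le s<d$, $c_K\ge1$ and $K^{(s)}_k:=c_K2^{ks/d}$. Then $\rho_n(K^{(s)})\asymp n^{-\gamma(s)}$, where
\[
\gamma(s):=\begin{cases}\dfrac{\alpha(d-s)}{d(\alpha+d)},& s\le d/2,\\[3mm]
\dfrac{\alpha(d-s)}{d^2+2\alpha(d-s)},& s\ge d/2.\end{cases}
\]
Indeed, for $s\le d/2$ both terms in $\rho_n$ are nonincreasing in $k$, and the second dominates at $2^k\asymp n$. For $s>d/2$ the first decreases, the second increases, and they balance at $2^k\asymp n^{d^2/(d^2+2\alpha(d-s))}$.
\end{example}

\begin{theorem}[\textbf{Minimax Rate for Every Profile}]\label{thm:main}
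Let $n\ge1/\delta$ and $f\in\Sigma$. On an event of probability at least $1-\delta$ that depends only on the inliers,
\[
\|\hat f-f\|_\infty\lesssim r_n+\rho_n(K)\qquad\text{for all profiles $K$ and all } O\in\cO(K).
\]
Moreover, for $n$ large and uniformly over all profiles,
\[
\cR_n(\cO(K))\asymp r_n+\rho_n(K).
\]
\end{theorem}

In particular, for profiles that vary with $n$, consistent estimation is possible if and only if $\min_{k\le\log_2n}K_k/2^k\to0$. The outliers may outnumber the inliers by any factor. For Example \ref{ex:dim} the theorem gives
\begin{equation}\label{eq:three}
\cR_n(\cO(K^{(s)}))\asymp
\begin{cases}
(\log n/n)^{\frac{\alpha}{2\alpha+d}}, & 0\le s\le \frac{\alpha d}{2\alpha+d},\\[1mm]
n^{-\frac{\alpha(d-s)}{d(\alpha+d)}}, & \frac{\alpha d}{2\alpha+d}<s\le \frac d2,\\[1mm]
n^{-\frac{\alpha(d-s)}{d^2+2\alpha(d-s)}}, & \frac d2<s<d.
\end{cases}
\end{equation}
In the second regime the best leaves hold about one inlier each, and the whole contamination acts like $n^{s/d}$ single outliers. In the third regime the best leaves hold polynomially many inliers.

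The adversary behind Theorem \ref{thm:main} looks at the inliers. The next theorem shows that the exponents in \eqref{eq:three} do not rely on this. Fix $\varepsilon_0\in(0,1)$ and consider $n$ i.i.d.\ observations from
\[
(1-\varepsilon)f\,d\mu+\varepsilon Q,\qquad f\in\Sigma,\quad 0\le\varepsilon\le\varepsilon_0,
\]
where the probability measure $Q$ charges at most $c_K2^{ks/d}$ cells of depth $k$, for every $k$. Both $\varepsilon$ and $Q$ are unknown. Since $Q$ is singular, $f$ is the normalized absolutely continuous part of the sampling distribution. Let $\cR_n^{\mathrm H}(s)$ be the minimax risk in this model, again at level $9/10$.

\begin{theorem}[\textbf{Huber's Model with Singular Contamination}]\label{thm:huber}
Let $0\le s<d$. For $n$ large,
\[
r_n+\frac{n^{-\gamma(s)}}{(\log n)^3}\ \lesssim\ \cR_n^{\mathrm H}(s)\ \lesssim\ r_n+n^{-\gamma(s)},
\]
and MoL attains the upper bound.
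\end{theorem}

Finally, we return to the outlier proportion exponent. For $\varepsilon,\beta\in[0,1]$ and $c_U\ge1$, let $\cO(\varepsilon,\beta)$ be the class of multisets with
\[
O(A)\le c_U\big(\varepsilon n\,\mu(A)^\beta\vee\log n\big)\qquad\text{for all cells }A.
\]
This is the condition of \cite{wen2025}, imposed on cells and with $\varepsilon n$ in place of the number of outliers.

\begin{theorem}[\textbf{Outlier Proportion Exponent}]\label{thm:beta}
For $n$ large and uniformly in $\varepsilon$,
\[
\cR_n(\cO(\varepsilon,\beta))\asymp r_n+\varepsilon^{\alpha/(\alpha+d(1-\beta))}.
\]
MoL attains this rate on the event of Theorem \ref{thm:main}.
\end{theorem}

For $\alpha\le1$, and with tuning that depends on $\varepsilon$ and $\beta$, \cite{wen2025} give the bound
\[
(\log n)^{3/2}\Big(n^{-\frac{\alpha'}{2\alpha'+d}}+\varepsilon^{\frac{\alpha'}{2(1+\beta)\alpha'+d(1-\beta)}}\Big),\qquad \alpha':=\frac{1-2^{-\alpha}}{\log2}<\alpha.
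\]
Both exponents in Theorem \ref{thm:beta} are strictly larger. For $d=1$, the end points $\beta=0$ and $\beta=1$ agree with the contamination terms of \cite{liu2019} for arbitrary and for bounded smooth contamination.

\section{Error Analysis}\label{sec:analysis}

Section \ref{sec:upper} derives all upper bounds from one error bound. Sections \ref{sec:adv} and \ref{sec:iid} give the lower bounds for adversarial and for i.i.d.\ outliers. The lemmas are proved in the appendix.

\subsection{Error Analysis for MoL}\label{sec:upper}

The first lemma concerns only the inliers. Put $c_1:=1/(96\sqrt L)$ and $c_0:=c_1/4$.

\begin{lemma}\label{lem:event}
There is an event $\Omega$, depending only on $I$, with $\Pb(\Omega)\ge1-\delta$, on which the following hold for all $j\le k$ and $C\in\cA_j$.
\begin{itemize}
\item[(a)] $\Psi_{C,k}(I,nf)\ge-\tau_{j,k}$.
\item[(b)] If $k\le\log_2n$ and $z\in\{1,\frac12,\dots,2^{-k}\}$, then $\Psi_{C,k}\big(I,nf+z\sqrt{n2^k}\big)\le-c_1z+\tau_{j,k}$.
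\end{itemize}
\end{lemma}

The second lemma is deterministic.

\begin{lemma}\label{lem:tight}
If $nf$ is $j$-tight, then $\|\hat f-f\|_\infty\lesssim t_j$. For $\alpha\le1$ the same holds for $\tilde f$.
\end{lemma}

We measure the local contamination by the largest fraction of occupied leaves below a cell,
\[
\eta_{j,k}:=\max_{C\in\cA_j}\ 2^{j-k}\,\big|\{A\in\cA_k:\ A\subset C,\ O(A)>0\}\big|.
\]
This fraction is nonincreasing in $k$.

\begin{proposition}[\textbf{Density Estimation Error Bound}]\label{prop:upper}
Let $n\ge1/\delta$. On $\Omega$, for every $O$ and all $j\le k\le\log_2n$ with $\eta_{j,k}\le c_0$,
\begin{equation}\label{eq:oracle}
\|\hat f-f\|_\infty\lesssim 2^{-j\alpha/d}+\sqrt{2^j\log n/n}+\eta_{j,k}\sqrt{2^k/n}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
The error never exceeds $L$, so there is nothing to prove when the right-hand side is bounded below by a constant. For $k\le\log_2n$ we have $\tau_{j,k}\le2\sqrt{2^{j-k}\log n}$. Let $k'$ be the least integer with $2\sqrt{2^{j-k'}\log n}\le c_0$, so that $2^{k'}\asymp2^j\log n$. If $k'>\log_2n$, the claim is trivial. If $k<k'\le\log_2n$, replacing $k$ by $k'$ preserves $\eta_{j,k}\le c_0$ and makes the third term of \eqref{eq:oracle} at most a constant times the second. We may therefore assume that $\tau:=\tau_{j,k}\le c_0$.

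Write $\eta:=\eta_{j,k}$. Let $z$ be the smallest element of $\{1,\frac12,\dots,2^{-k}\}$ with $c_1z>\eta+2\tau$. It exists because $z=1$ qualifies, and $z\lesssim\eta+\tau$ because $2^{-k}\le\tau$. Put $t:=z\sqrt{2^k/n}$. By Lemma \ref{lem:event}(b), every $C\in\cA_j$ satisfies
\[
\Psi_{C,k}(D,nf+nt)\le\Psi_{C,k}(I,nf+nt)+\eta\le-c_1z+\tau+\eta<-\tau.
\]
Thus $nf+nt$ is rejected on every cell of depth $j$. By Lemma \ref{lem:event}(a) and $D\supset I$, the function $nf$ is rejected on no cell.

The number $t$ is at most a constant times the right-hand side of \eqref{eq:oracle}, so we may assume $t\le1$. Let $j'\le j$ be the largest integer with $t_{j'}\ge t$. Then $nf$ is $j'$-tight and $t_{j'}\lesssim t_j\vee t$. Lemma \ref{lem:tight} gives the claim.
\end{proof}

The proposition also rewards local regularity. If $O$ lies in a hyperplane, for instance, then $\eta_{j,k}\le c_0$ as soon as $k-j$ exceeds a constant, and \eqref{eq:oracle} gives the rate $r_n$.

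\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:main}, \ref{thm:huber} and \ref{thm:beta}]
For Theorem \ref{thm:main}, put $t:=r_n\vee\rho_n(K)$. We may assume $t^{d/\alpha}\le c_0$. Let $k$ attain the minimum in $\rho_n(K)$, and choose $j\ge0$ with $t^{d/\alpha}/c_0\le2^{-j}<2t^{d/\alpha}/c_0$. Then $K_k2^{j-k}\le c_0$, so $j\le k$ and $\eta_{j,k}\le c_0$. Moreover $t_j\lesssim t$,
\[
\frac{2^j\log n}{n}\le t^{-d/\alpha}r_n^{2+d/\alpha}\le t^2,\qquad
\eta_{j,k}\sqrt{\frac{2^k}{n}}\le\frac{2^jK_k}{\sqrt{n2^k}}\le t,
\]
and Proposition \ref{prop:upper} applies.

For Theorem \ref{thm:huber}, condition on which observations come from $Q$. They form an element of $\cO(K^{(s)})$ almost surely. With probability tending to one there are at least $(1-\varepsilon_0)n/2$ inliers. Now apply the bound just proved, with $\delta=1/20$, and Example \ref{ex:dim}.

For Theorem \ref{thm:beta}, put $t:=r_n\vee\varepsilon^{\alpha/(\alpha+d(1-\beta))}$ and $k:=\lfloor\log_2n\rfloor$, and choose $j$ with $t^{d/\alpha}\le2^{-j}<2t^{d/\alpha}$. Then $2^j\log n/n\le t^2$, $j\le k$, and
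\[
\eta_{j,k}\le2c_U\big(\varepsilon2^{j(1-\beta)}\vee 2^j\log n/n\big)\le2c_Ut.
\]
If $2c_Ut>c_0$ the claim is trivial, and otherwise it follows from \eqref{eq:oracle}.
\end{proof}

\subsection{Lower Bounds for Adversarial Outliers}\label{sec:adv}

Fix a smooth function $b$ with compact support in $(0,1)^d$, $\int b\,d\mu=0$ and $\|b\|_\infty=1/2$. For a cell $C$ of depth $j$ and volume $v=2^{-j}$, let $b_C$ be its affine copy on $C$, extended by zero. The $C^\alpha$-norms of $b_C$ and $b_C^2$ are $\lesssim v^{-\alpha/d}$. Since $L>1$, there is $c_*\in(0,1/4]$ such that
\begin{equation}\label{eq:bump}
0<u\le c_*v^{\alpha/d}\quad\Longrightarrow\quad 1\pm ub_C\in\Sigma\ \text{ and }\ \frac{1+4ub_C^2}{\int(1+4ub_C^2)\,d\mu}\in\Sigma.
\end{equation}
Throughout, $u$ is as in \eqref{eq:bump}. We first record the classical bound, which accounts for the term $r_n$ in all three theorems.

\begin{lemma}\label{lem:clean}
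For $n$ large, $\cR_n(\{\emptyset\})\gtrsim r_n$.
\end{lemma}

Define the densities $q_\pm:=(1\pm b_C)\eins_C/v$. An \emph{$(\ell,m)$-extension} for a density $q$ is a pair of random multisets $S\subset S'$ that are distributed as i.i.d.\ samples from $q$ of sizes $\ell$ and $\ell+m$. The added points $S'\setminus S$ need not be independent of $S$, and they need not look like a sample from $q$. We call $(\ell,m)$ \emph{typical} if
\[
nv/8\le\ell\le nv/2\qquad\text{and}\qquad unv/2\le m\le2unv.
\]

\begin{lemma}\label{lem:reduce}
Let $\emptyset\in\cO$ and $unv\ge100$. Suppose that for $q\in\{q_+,q_-\}$ and every typical $(\ell,m)$ there is an extension with $\Pb(S'\setminus S\in\cO)\ge0.9$. Then $\cR_n(\cO)\ge u/2$.
\end{lemma}

Independent extra points would occupy about $m$ cells at fine depths. However, a cell that expects $\theta$ points can hide about $\sqrt\theta$ more, so one may hope to use only $m/\sqrt\theta$ cells. The next lemma achieves this at all depths simultaneously, with both samples exactly i.i.d.

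\begin{lemma}[\textbf{Queueing Extension}]\label{lem:queue}
Let $n$ be large and $u^2nv\ge40\log n$. For $q\in\{q_+,q_-\}$ and every typical $(\ell,m)$ there is an extension such that, with probability at least $0.9$, the multiset $S'\setminus S$ meets at most $5000\,uv\sqrt{n2^k}$ cells of depth $k$ for all $j\le k\le\log_2n$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Put $t:=\rho_n(K)$, and take a cell $C$ of volume $v\in(t^{d/\alpha}/2,t^{d/\alpha}]$. By the definition of $\rho_n$,
\begin{equation}\label{eq:K}
K_k\ge 2^kv\wedge tv\sqrt{n2^k}\qquad\text{for all }k\le k_*:=\lfloor\log_2n\rfloor.
\end{equation}
Let $u:=ct$, with a constant $c\le1/5000$ small enough for \eqref{eq:bump}. If $u^2nv<40\log n$, then $t\lesssim r_n$ and Lemma \ref{lem:clean} suffices. Otherwise $unv\ge100$ and $j\le k_*$, and we check that $S'\setminus S\in\cO(K)$ on the event of Lemma \ref{lem:queue}.

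For $k<j$, the multiset meets one cell of depth $k$. For $j\le k\le k_*$, it meets at most $2^kv\wedge tv\sqrt{n2^k}\le K_k$ cells. For $k>k_*$, it meets at most $m\le2unv\le tnv/2\le K_{k_*}\le K_k$ cells, again by \eqref{eq:K}. Lemma \ref{lem:reduce} yields $\cR_n(\cO(K))\ge ct/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:beta}]
Put $t:=\varepsilon^{\alpha/(\alpha+d(1-\beta))}$. By Lemma \ref{lem:clean} we may assume $t\ge r_n$. Choose $C$, $v$ and $u=ct$ as in the previous proof. Then $unv\ge100$ for $n$ large.

Let $O=S'\setminus S$ consist of $m$ i.i.d.\ points from $q$, independent of $S$. For a cell $A\subset C$, the count $O(A)$ is binomial with mean at most $3un\mu(A)\le3c\,\varepsilon n\mu(A)^\beta$, because $tv^{1-\beta}\le\varepsilon$. At depth $\lceil\log_2n\rceil$ the mean is at most $3c$. We use the bound $\Pb(O(A)\ge z)\le(e\,\E O(A)/z)^z$, with $z=\log n$ at that depth and $z=\varepsilon n\mu(A)^\beta\vee\log n$ at smaller depths. Each of these at most $4n$ probabilities is at most $(3ec)^{\log n}\le n^{-2}$. The required bounds for deeper cells and for the ancestors of $C$ follow by inclusion. Hence $\Pb(O\in\cO(\varepsilon,\beta))\ge1-4/n$, and Lemma \ref{lem:reduce} applies.
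\end{proof}

\subsection{Lower Bound for Independent Outliers}\label{sec:iid}

Outliers that are independent of the inliers cannot follow their fluctuations. We use instead faint clusters supported on random Cantor sets. The amplitudes of the clusters will be chosen so that only their first-order effect differs between two hypotheses.

Let $\sigma\in(0,1/2]$, let $h:\cX\to[0,1]$ be measurable, and let $W$ be a cell with $\theta:=2n\mu(W)\ge1$. Let $i_*$ be the least integer with $(\theta2^{-i_*})^\sigma\le n^{-2}$. Starting from $W$, we keep $2^{\lfloor\sigma i\rfloor}$ cells at level $i$ below $W$, for $0\le i\le i_*$, by the following rule.
\begin{enumerate}
\item If $\lfloor\sigma(i+1)\rfloor>\lfloor\sigma i\rfloor$, level $i$ is \emph{branching}, and each kept cell keeps both children.
\item Otherwise each kept cell keeps one child, chosen uniformly and independently.
\end{enumerate}
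Let $T$ be the union of the kept cells at level $i_*$. The \emph{cluster intensity} and its mean are
\begin{equation}\label{eq:xi}
\xi_W:=\theta^\sigma h\,\eins_T/\mu(T),\qquad \E_T\,\xi_W=2n\,\theta^{\sigma-1}h\,\eins_W.
\end{equation}
Let $\Pi$ be a Poisson process on $\cX$ with intensity $2n$. For $\zeta\in\mathbb C$ put
\[
Z_W(\zeta):=\E_T\bigg[e^{-\zeta\,\xi_W(\cX)}\prod_{x\in\Pi}\Big(1+\frac{\zeta\,\xi_W(x)}{2n}\Big)\bigg].
\]
This is an entire function of $\zeta$. For $\zeta\ge0$ it is the density, relative to the law of $\Pi$, of the process obtained by adding to $\Pi$ a Poisson process with the random intensity $\zeta\xi_W$.

\begin{lemma}[\textbf{Cantor Clusters}]\label{lem:cantor}
There is $c_\sigma>0$ such that, for all sufficiently large $n$ (depending only on $\sigma$), we have $\E|Z_W(\zeta)|\le2$ for all complex $|\zeta|\le\zeta_0:=c_\sigma/\log n$.
\end{lemma}

\begin{lemma}[\textbf{Moment Matching}]\label{lem:match}
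Let $n$ be as in Lemma \ref{lem:cantor}. For each $J\ge1$ there is a signed measure $w$ on $[0,\zeta_0/2]$, not depending on $W$, with total mass zero and total variation $\|w\|\le4J^2/\zeta_0$, such that
\[
\E\Big|\int Z_W(\zeta)\,w(d\zeta)-Z_W'(0)\Big|\le2^{1-J}\|w\|.
\]
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:huber}]
Taking $\varepsilon=0$, Lemma \ref{lem:clean} gives the term $r_n$. This settles $s=0$, so let $s>0$.

\textbf{Step 1: Parameters.} Put $t:=n^{-\gamma(s)}$ and $\sigma:=(s/d)\wedge\frac12$. Take a cell $C$ of depth $j$ and volume $v\in(t^{d/\alpha}/2,t^{d/\alpha}]$, and let $h:=4b_C^2$. Divide $C$ into its $M=2^{j_1-j}$ subcells $W$ of depth $j_1:=\lfloor jd/(d-s)\rfloor$. Then
\begin{equation}\label{eq:coarse}
2^{k-j}\le2^{ks/d}\qquad\text{for }j\le k\le j_1.
\end{equation}
We have $\theta=2n2^{-j_1}\asymp nt^{d^2/(\alpha(d-s))}$. This is of order $t^{-d/(d-s)}$ if $s\le d/2$, and of order $t^{-2}$ otherwise. In both cases $\theta^{1-\sigma}\asymp1/t$. In particular $\theta\ge1$ and $M\le M\theta\le2n$ for $n$ large.

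Take $w$ from Lemma \ref{lem:match} with $J:=\lceil2\log_2n\rceil$, so that $\|w\|\lesssim(\log n)^3$. Let $w=w^+-w^-$ be its Jordan decomposition. Put
\[
u:=ct/(\log n)^3,\qquad a:=u\theta^{1-\sigma},
\]
with $c$ so small that $a\|w\|\le1/100$ and \eqref{eq:bump} applies. The densities $f_+:=1$ and $f_-:=(1+uh)/(1+uh(\cX))$ lie in $\Sigma$. Since $f_-$ oscillates by at least $u/2$, we have $\|f_+-f_-\|_\infty\ge u/4$.

\textbf{Step 2: Two indistinguishable processes.} For each $W$ independently, draw amplitudes $\zeta$ from a Poisson process with intensity measure $aw^\pm$, and attach to each amplitude an independent copy of $\xi_W$. Let $\Xi^\pm$ be the sum of all the resulting clusters $\zeta\xi_W$. Let $P_+$ and $P_-$ be the laws of Poisson processes with the random intensities
\[
2n+\Xi^+\qquad\text{and}\qquad2n(1+uh)+\Xi^-.
\]

To compare them, we work with finite signed measures on finite point configurations. Under the convolution $*$ induced by superposition and the total variation norm, they form a commutative Banach algebra with unit $\delta_\emptyset$. Let $P$ be the law of $\Pi$, and let $F_{W,\zeta}$ be the law of a Poisson process with random intensity $\zeta\xi_W$. Put
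\[
G:=\int(\delta_{\{x\}}-\delta_\emptyset)\,2nuh(x)\,dx,\qquad
H^\pm:=a\sum_W\int(F_{W,\zeta}-\delta_\emptyset)\,w^\pm(d\zeta).
\]
The exponential of any nonnegative combination of $G,H^+,H^-$ is a compound Poisson law, and so has norm one. By construction, $P_+=P*e^{H^+}$ and $P_-=P*e^{G+H^-}$. The identity
\[
e^{H^+}-e^{G+H^-}=\int_0^1e^{yH^++(1-y)(G+H^-)}*(H^+-H^--G)\,dy
\]
therefore gives $\|P_+-P_-\|\le\|(H^+-H^--G)*P\|$.

As $w$ has mass zero, $(H^+-H^-)*P$ has $P$-density $a\sum_W\int Z_W\,dw$. The measure $G*P$ has $P$-density $\sum_{x\in\Pi}uh(x)-2nuh(\cX)$, which equals $a\sum_WZ_W'(0)$ by \eqref{eq:xi}. Lemma \ref{lem:match} now yields
\[
\|P_+-P_-\|\le Ma\|w\|2^{1-J}\le1/n.
\]

\textbf{Step 3: Singular contamination.} In every cluster, replace the intensity on each kept cell of level $i_*$ by one atom of the same mass. Draw the location of the atom independently from the normalized intensity that it replaces. The old and new processes can be coupled to agree unless some atom produces two or more points. Each atom has mass at most $2(\theta2^{-i_*})^\sigma\le2n^{-2}$, and the expected total mass of the atoms is at most $M\theta^\sigma\le2n$. So the coupling fails with probability at most $4/n$, and the distance between the two new laws still tends to zero.

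By Markov's inequality, under either hypothesis there are at most $M$ clusters with probability at least $0.99$. Suppose that this is the case. For $k\le j_1$, the atoms meet at most $2^{ks/d}$ cells of depth $k$, by \eqref{eq:coarse} and because they lie in $C$. For $k>j_1$, they meet at most $M2^{\sigma(k-j_1)}\le2^{ks/d}$ cells. Their total mass is at most $M\theta^\sigma\le2n\theta^{\sigma-1}=o(n)$. Hence, for $n$ large, the normalized intensity has the form $(1-\varepsilon)f_\pm\,d\mu+\varepsilon Q$ with $\varepsilon\le\varepsilon_0$ and an admissible $Q$.

\textbf{Step 4: Testing.} Both intensities have mass at least $2n$, so with probability $1-o(1)$ there are at least $n$ points. Given the intensity and this event, $n$ points chosen at random form an i.i.d.\ sample from the normalized intensity. If $\cR_n^{\mathrm H}(s)<u/8$, we could apply an estimator to this sample and choose the closer of $f_+$ and $f_-$. This test would err with probability at most $0.11+o(1)$ under each hypothesis, although the distance between the two laws tends to zero. Therefore $\cR_n^{\mathrm H}(s)\ge u/8$ for $n$ large.
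\end{proof}

\section{Conclusion}

We have determined the minimax rate of robust density estimation in the $L_\infty$-norm under every bound on the covering numbers of the outliers, with no bound on their number. Taking leaves as blocks gives one estimator that is optimal under all these bounds and under the outlier proportion exponent. For $s$-dimensional contamination, adversarial and i.i.d.\ outliers lead to the same three exponents.

The estimator uses $\alpha$ and $L$. Some such knowledge is needed in general, since \cite{liu2019} show that joint adaptation to smoothness and arbitrary contamination is impossible. We have not determined the exact logarithmic factor in Theorem \ref{thm:huber}, and for $\alpha>1$ we make no claim of computational efficiency.

\appendix

\section{Proofs}

The three parts of this appendix prove the lemmas of Sections \ref{sec:upper}, \ref{sec:adv} and \ref{sec:iid}, in that order.

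\subsection{Proofs Related to Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma \ref{lem:event}]
We first show that for $\bar\theta\ge1$, $0\le\theta\le L\bar\theta$ and $0<z\le1$,
\begin{equation}\label{eq:drift}
\E\,\psi\big(Y_\theta,\theta+z\sqrt{\bar\theta}\big)\le-c_1z.
\end{equation}
The left-hand side equals $\frac12\E\sign(\Delta-Y)$, where $\Delta$ is the difference of two independent copies of $Y_\theta$, and $Y$ is an independent Poisson variable with mean $z\sqrt{\bar\theta}$. The law of $\Delta$ is symmetric and log-concave, so $\Pb(\Delta=i)$ is nonincreasing in $|i|$.

Put $l_0:=\lceil2\sqrt{L\bar\theta}\rceil\le3\sqrt{L\bar\theta}$. Chebyshev's inequality gives $\Pb(|\Delta|<l_0)\ge1/2$. Hence, for integers $l\ge1$,
\[
-\E\sign(\Delta-l)=\Pb(-l\le\Delta<l)\ge\frac12\Big(1\wedge\frac{2l-1}{2l_0-1}\Big)\ge\frac14\big(1-e^{-l/l_0}\big).
\]
For $l=0$ the first and last expressions both vanish. We average over $l=Y$ and use $1-e^{-y}\ge y/2$ on $[0,1]$ twice. This gives
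\[
-\E\sign(\Delta-Y)\ge\frac14\Big(1-\exp\big(-z\sqrt{\bar\theta}\,(1-e^{-1/l_0})\big)\Big)\ge\frac{z}{48\sqrt L},
\]
which is \eqref{eq:drift}.

Suppose for the moment that $I$ is a Poisson process with intensity $nf$. Each statistic in the lemma is then an average of $2^{k-j}$ independent variables in $[-\frac12,\frac12]$. Its mean is zero in (a). In (b) its mean is at most $-c_1z$, by \eqref{eq:drift} with $\bar\theta=n2^{-k}$ and $\theta=nf(A)$. By Hoeffding's inequality, each single inequality in (a) or (b) fails with probability at most $\exp(-2\cdot2^{k-j}\tau_{j,k}^2)\le\delta e^{-2k-4}$.

Each failure event is monotone under adding points to $I$, so its probability is monotone in the sample size. Since $n$ is a median of the Poisson law with mean $n$, the probability for exactly $n$ points is at most twice the Poisson probability. For a given $k$ there are fewer than $2^{k+1}$ cells $C$, and at most $k+2$ inequalities for each. The total failure probability is at most $\delta\sum_{k\ge0}2^{k+2}(k+2)e^{-2k-4}<\delta$.
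\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tight}]
The candidate $g=\nu\hat f$ selected by MoL is also $j$-tight. Put $\bar\nu:=\nu\vee n$ and $\phi:=g-nf$, so that $\|\phi\|_{C^\alpha}\le2L\bar\nu$.

Fix $C\in\cA_j$. It contains a cell on which $nf+nt_j$ is rejected and $g$ is not. By monotonicity of rejection, $\phi<nt_j$ at some point of $C$. Exchanging the two candidates shows that $\phi>-\nu t_j$ at some point of $C$. As $C$ is convex and $\phi$ is continuous, $|\phi|\le\bar\nu t_j$ at some point of $C$.

The cells in $\cA_j$ have diameter $\lesssim2^{-j/d}$. For $\alpha\le1$ we obtain $\|\phi\|_\infty\lesssim\bar\nu t_j$ at once. For $\alpha>1$ we use the Landau--Kolmogorov inequality on the cube, $\|\nabla\phi\|_\infty\lesssim\|\phi\|_\infty^{1-1/\alpha}\|\phi\|_{C^\alpha}^{1/\alpha}$. It gives
\[
\|\phi\|_\infty\lesssim\bar\nu t_j+2^{-j/d}\|\nabla\phi\|_\infty\lesssim\bar\nu t_j+\|\phi\|_\infty^{1-1/\alpha}(\bar\nu t_j)^{1/\alpha},
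\]
and again $\|\phi\|_\infty\lesssim\bar\nu t_j$. Integration yields $|\nu-n|\lesssim\bar\nu t_j$. The bound for $\hat f$ now follows from whichever of the identities
\[
\nu(\hat f-f)=\phi+(n-\nu)f,\qquad n(\hat f-f)=\phi+(n-\nu)\hat f
\]
has the factor $\bar\nu$ on the left.

Now let $\alpha\le1$. Since $nf$ is rejected nowhere, $U(C)\ge\inf_Cnf$ for all $C$. By tightness, every cell of depth $j$ contains a cell $C'$ with $U(C')\le\sup_{C'}nf+nt_j$. Hence $0\le g_\nu-nf\lesssim\nu t_j$ for all $\nu\ge n$. This gives $\hat\nu\ge n$, and then $\hat\nu-n\le g_{\hat\nu}(\cX)-n\lesssim\hat\nu t_j$. Therefore $\|g_{\hat\nu}/\hat\nu-f\|_\infty\lesssim t_j$. Truncation at $L$ does not increase the error.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:adv}}

\begin{proof}[Proof of Lemma \ref{lem:clean}]
Take $2^{-j}\asymp r_n^{d/\alpha}$ and $u=cr_n$ with $c$ small. The $2^j$ densities $1+ub_C$, $C\in\cA_j$, lie in $\Sigma$ and are at mutual distance $u/2$. The Kullback--Leibler divergence of each $n$-sample from the uniform $n$-sample is at most $nu^22^{-j}\lesssim c^2\log2^j$. For $c$ small and $n$ large, Fano's inequality \citep[Chapter 2]{tsybakov2009} shows that every test among these densities has average error probability at least $1/2$. Hence $\cR_n(\{\emptyset\})\ge u/4$.
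\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
Put $p_0:=1-(\frac12+u)v$ and $q_0:=(1-(\frac12+u)\eins_C)/p_0$. The densities $f_\pm:=1\pm ub_C$ are at distance $u$ and have the mixture representation
\[
f_\pm=p_0q_0+\tfrac v4q_++\tfrac v4q_-+uv\,q_\pm.
\]
Let $(n_0,n_+,n_-,m)$ be multinomial with $n$ trials and probabilities $(p_0,v/4,v/4,uv)$. Given these counts, let $D^\circ$ be the union of independent samples of sizes $n_0$, $n_++m$, $n_-+m$ from $q_0$, $q_+$, $q_-$.

Realize the third sample as the larger member $S'$ of an $(n_-,m)$-extension. Use the extension from the hypothesis if the pair is typical, and any extension otherwise. Removing $S'\setminus S$ from $D^\circ$ leaves an i.i.d.\ sample $I$ of size $n$ from $f_+$. Let $O:=S'\setminus S$ if this multiset is in $\cO$, and $O:=\emptyset$ otherwise. By Chebyshev's inequality, the pair is atypical with probability at most $16/(nv)+4/(unv)\le0.08$. Thus $I\cup O=D^\circ$ with probability at least $0.82$.

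The same construction applied to the second sample does this for $f_-$. If an estimator has error at most $r$ with probability at least $0.9$ throughout the model, then its value at $D^\circ$ is within $r$ of $f_+$ with probability at least $0.72$, and likewise for $f_-$. These two events intersect, so $r\ge u/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:queue}]
\textbf{Step 1: Passing to the circle.} List the cells of depth $\lfloor\log_2n\rfloor$ in $C$ in the order of the tree, and assign to them consecutive intervals of $[0,1)$ of lengths $q(A)$. Each cell $A\subset C$ of depth $k\le\log_2n$ then corresponds to an interval of length $q(A)\ge2^{j-k-1}$. Map each point of $[0,1)$ to an independent draw from $q$ conditioned on the deepest cell to whose interval it belongs. This turns uniform samples into samples from $q$. It therefore suffices to construct an extension for the uniform law on the circle $\mathbb R/\mathbb Z$ and to count the intervals that it meets.

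\textbf{Step 2: The extension.} Draw $\ell$ \emph{arrivals} and $\ell+m$ \emph{services} independently and uniformly on the circle, and extend them periodically to $\mathbb R$. Let $X$ be the right-continuous path with $X(0)=0$ that jumps by $+1$ at services and by $-1$ at arrivals. Then $X(x+1)=X(x)+m$. The queue length
\[
V(x):=\sup_{y\le x}X(y)-X(x)
\]
is finite and periodic. It increases by one at each arrival. At a service it decreases by one if it was positive. Otherwise it stays at zero, $X$ reaches a new maximum, and we call the service \emph{unused}. The set $U$ of unused services on the circle has exactly $m$ points. Let $S'$ be the set of all services and $S:=S'\setminus U$.

We claim that $S$ is an i.i.d.\ uniform sample. Consider all pairs $(V,U)$ in which $V$ is a nonnegative integer-valued step function on the circle, with $\ell$ upward and $\ell$ downward unit jumps, and $U$ is a set of $m$ other points at which $V$ vanishes. Each such pair arises from exactly one configuration. Indeed, the arrivals must be the upward jumps, and the services must be the downward jumps together with $U$. For this configuration, $X+V$ increases by one at each point of $U$, is constant elsewhere, and equals $X$ on $U$. It is therefore the running maximum of $X$, as required.

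Given the set of all $2\ell+m$ times, all choices of which of them are arrivals are equally likely. So all pairs $(V,U)$ with these times are equally likely. The law of the set of times is invariant under the reflection $x\mapsto-x$, and hence so is the law of $(V,U)$, disregarding the values of $V$ at its jumps. Reflection exchanges upward and downward jumps. Thus $S$ has the law of the reflected arrivals, which proves the claim.

\textbf{Step 3: Covering the unused services.} Every point of $U\cap(0,1)$ is a \emph{record time}, that is, a time at which $X$ exceeds all its values since time $0$. To bound the record times, replace the arrivals and services by independent Poisson processes on $[0,\infty)$ with rates $\ell$ and $\ell+m$. The original law on $[0,1]$ is recovered by conditioning on both counts being equal to their means. By Stirling's formula and $\ell+m\le nv$, this event has probability at least $1/(8n)$.

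In the Poisson model, $X(x)-mx$ is a martingale with jumps bounded by one and predictable variance at most $2nv$ at time $1$. Bernstein's maximal inequality gives
\begin{equation}\label{eq:max}
\Pb\Big(\max_{[0,1]}X>2m\Big)\le e^{-m^2/(5nv)}\le e^{-u^2nv/20}\le n^{-2}.
\end{equation}

Fix $j\le k\le\log_2n$ and put $\theta:=n2^{-k}\ge1$. If $\theta\ge u^{-2}$, then $C$ has only $2^kv\le uv\sqrt{n2^k}$ cells of depth $k$. So assume $\theta<u^{-2}$, and put $a:=2^{j-k}$. Let $T_1$ be the first record time, and let $T_{i+1}$ be the first record time after $T_i+a$. By the strong Markov property, the increments $\Delta_i:=X(T_i+a)-X(T_i)$ are i.i.d. Moreover,
\begin{equation}\label{eq:ladder}
X(T_{i+1})\ge X(T_i)+(\Delta_i\vee0).
\end{equation}

Each $\Delta_i$ stochastically dominates the difference of two independent Poisson variables with mean $\ell a$. This difference is symmetric, with variance $\kappa=2\ell a\ge\theta/4\ge1/4$ and fourth moment $\kappa+3\kappa^2\le7\kappa^2$. The Paley--Zygmund inequality gives $\Pb(\Delta_i\ge\sqrt{\theta/8})\ge1/56$.

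Put $r:=\lceil700m/\sqrt\theta\rceil$, and note that $m/\sqrt\theta\ge mu\ge20\log n$. By Chernoff's bound, outside an event of probability $e^{-r/448}\le n^{-2}$, at least $r/112$ of $\Delta_1,\dots,\Delta_r$ are at least $\sqrt{\theta/8}$. In that case $X(T_{r+1})>2m$ by \eqref{eq:ladder}. Outside the event in \eqref{eq:max}, this forces $T_{r+1}>1$. The record times in $[0,1]$ are then covered by the $r$ intervals $[T_i,T_i+a]$. Each of these meets at most three of the intervals of depth $k$, so at most
\[
3r\le2103\,m/\sqrt\theta\le5000\,uv\sqrt{n2^k}
\]
cells of depth $k$ are met. After a union bound over $k$ and conditioning on the counts, the failure probability is at most $8n(2+\log_2n)n^{-2}$. This is below $0.1$ for $n$ large.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:iid}}

\begin{proof}[Proof of Lemma \ref{lem:cantor}]
We work in $L_p$ with $p:=1/(1-\sigma)\in(1,2]$. The inequality of \cite{bahr1965} states that $\E|\sum X_i|^p\le2\sum\E|X_i|^p$ for independent centered real variables. Applied to real and imaginary parts, it gives for independent centered complex variables
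\begin{equation}\label{eq:vbe}
\Big\|\sum_iX_i\Big\|_p\le4\Big(\sum_i\|X_i\|_p^p\Big)^{1/p}.
\end{equation}

Fix $|\zeta|\le1$. The function $\xi:=\theta^\sigma h/\mu(T)$ is not random, since $\mu(T)$ is not. For a cell $B$ at level $i_*$ below $W$, put
\[
Z_B:=e^{-\zeta\xi(B)}\prod_{x\in\Pi\cap B}\Big(1+\frac{\zeta\xi(x)}{2n}\Big).
\]
For a cell $A$ at level $i<i_*$ with children $A',A''$, put $Z_A:=Z_{A'}Z_{A''}$ if $i$ is branching, and $Z_A:=(Z_{A'}+Z_{A''})/2$ otherwise. At $A=W$ this recursion gives $Z_W(\zeta)$. Each $Z_A$ has mean one and depends only on $\Pi\cap A$. Let $\Delta_A:=Z_A-1$, and let $y_i$ be the maximum of $\|\Delta_A\|_p$ over the cells at level $i$.

\textbf{The last level.} Put $\theta_*:=\theta2^{-i_*}=2n\mu(B)\le n^{-4}$. Then $\xi/(2n)\le2\theta_*^{\sigma-1}$ and $\xi(B)\le2$. If $\Pi(B)=0$, we have $|\Delta_B|\lesssim|\zeta|$. The event $\Pi(B)\ge1$ has probability at most $\theta_*$. Since $1/p=1-\sigma$,
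\begin{align*}
\E\big[|Z_B|^p\eins\{\Pi(B)\ge1\}\big]
&\le e^{4}\Big(\exp\big(\theta_*(1+2|\zeta|\theta_*^{\sigma-1})^p\big)-1\Big)\\
&=e^4\Big(\exp\big((\theta_*^{1/p}+2|\zeta|)^p\big)-1\Big).
\end{align*}
Hence $y_{i_*}\lesssim|\zeta|+\theta_*^{1/p}\le|\zeta|+n^{-2}$. Since $\theta\le2n$, the number $i_*$ is at most a multiple of $(\log n)/\sigma$. We can thus choose $c_\sigma$ so that, for $|\zeta|\le\zeta_0$ and $n$ sufficiently large,
\[
y_{i_*}\le y:=1/(256\,i_*).
\]

\textbf{The recursion.} At a branching level $\Delta_A=\Delta_{A'}+\Delta_{A''}+\Delta_{A'}\Delta_{A''}$, and at any other level $\Delta_A=(\Delta_{A'}+\Delta_{A''})/2$. Iterating from a cell $A$ at level $i$ gives
\[
\Delta_A=\pi_{i,i_*}\sum_{\substack{B\subset A\\ \text{at level }i_*}}\Delta_B
+\sum_{\substack{i\le l<i_*\\ l\text{ branching}}}\pi_{i,l}\sum_{\substack{B\subset A\\ \text{at level }l}}\Delta_{B'}\Delta_{B''},
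\]
where
\[
\pi_{i,l}:=2^{\lfloor\sigma l\rfloor-\lfloor\sigma i\rfloor-(l-i)}\le2\cdot2^{-(l-i)/p}.
\]
The sum over the cells at level $l$ has $2^{l-i}$ independent centered terms, and $\|\Delta_{B'}\Delta_{B''}\|_p\le y_{l+1}^2$ by independence. So \eqref{eq:vbe} yields
\[
y_i\le8\Big(y_{i_*}+\sum_{l=i+1}^{i_*}y_l^2\Big).
\]
If $y_l\le16y$ for all $l>i$, then $y_i\le8(y+256\,i_*y^2)=16y$. By downward induction $y_0\le16y\le1$, and therefore $\E|Z_W(\zeta)|\le1+y_0\le2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:match}]
By Markov's inequality for polynomials, every real polynomial $\pi$ of degree at most $J$ satisfies
\[
|\pi'(0)|\le\frac{4J^2}{\zeta_0}\max_{[0,\zeta_0/2]}|\pi|.
\]
The Hahn--Banach and Riesz theorems give a signed measure $w$ on $[0,\zeta_0/2]$ with $\|w\|\le4J^2/\zeta_0$ and $\int\pi\,dw=\pi'(0)$ for all such $\pi$. Taking $\pi=1$ shows that $w$ has mass zero.

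Write $Z_W(\zeta)=\sum_{l\ge0}z_l\zeta^l$. Cauchy's formula on the circle $|\zeta|=\zeta_0$, Fubini's theorem and Lemma \ref{lem:cantor} give $\E|z_l|\le2\zeta_0^{-l}$. The terms with $l\le J$ integrate to $z_1=Z_W'(0)$. Consequently,
\[
\E\Big|\int Z_W\,dw-Z_W'(0)\Big|\le\|w\|\sum_{l>J}\E|z_l|\,(\zeta_0/2)^l\le2^{1-J}\|w\|.\qedhere
\]
\end{proof}

\end{document}
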